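\documentclass[a4paper]{article}
\usepackage{fullpage,enumitem,amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumptions}{Assumptions}[section]

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\one{\mathbf{1}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cO{\mathcal{O}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\Im{\operatorname{Im}}

\title{A second-order reactive tracer determines\\ a diffusive porosity structure up to lumping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a class of porosity structures with symmetric diffusive exchanges, which contains the finite networks with one mobile zone used in geosciences as well as bounded diffusive grains. Kinetics are taken to be the same at every point. We prove that two such structures have the same input-output map for every chemistry as soon as they have it for one second-order reaction at small non-negative inputs, and that this happens exactly when they coincide after lumping. No controllability or genericity is assumed. It follows that a network has a reactive equivalent of \emph{multi-rate mass transfer} or \emph{multiple interacting continua} type if and only if it lumps to a star or to a chain, respectively. It also follows that, in dimension at most three, a connected grain of a known homogeneous material, with regular boundary, is determined up to isometry by one scalar input-output map. All the results concern exact data.\\

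\noindent{\bf Key-words.} Reactive transport, mass transfer models, identifiability, lumping, inverse problems.\\

\noindent{\bf AMS subject classifications.} 93B30, 93B15, 35R30, 35K57.
\end{abstract}

\section{Introduction}

Much of the water held by a soil or a fractured rock hardly moves. Solutes reach it by diffusion from a few flowing channels, and stay long enough to react with each other, with minerals and with micro-organisms. The geometry of this stagnant porosity can seldom be observed. What one usually knows is the outcome of tracer tests, which relate one injected signal to one measured signal.

Such tests are commonly interpreted with the Multi-Rate Mass Transfer model (MRMT) \cite{HG95}, where the immobile zones form a star around the mobile one, or with the Multiple INteracting Continua model (MINC) \cite{PN85}, where they form a chain. Rapaport, Rojas-Palma, de Dreuzy and Ram\'irez \cite{RRDR} proved that, for a conservative solute, every controllable network with one mobile zone has the input-output map of a star and also that of a chain. A conservative test thus says little about how the zones are connected, and these authors suggested that reactive tracers might say more. The adequacy of the two models for reacting solutes has been explored numerically \cite{DRBH13}, and it is known that the equivalent MRMT model retains the variance of the immobile concentrations \cite{BD17}.

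Two questions remain. Which structures are equivalent for reactive transport? How much of a structure can a reactive test recover? We answer both for spatially uniform kinetics, in a setting that covers networks and continuous media together. We call \emph{structure} a finite measure space $(\Omega,m)$, which represents the pore volume, with a self-adjoint operator $L$ on $L^2(\Omega,m)$ that has the following properties.

\begin{assumptions}\label{H}
\begin{enumerate}[label=\roman*.]
\item[]
\item The spectrum of $L$ lies in $[\lambda_1,+\infty)$ for some $\lambda_1>0$.
\item If $0\le f\le 1$, then $0\le e^{-tL}f\le 1$ for all $t>0$.
\item $e^{-L}$ is bounded from $L^2$ to $L^\infty$.
\end{enumerate}
\end{assumptions}

Writing $\one$ for the constant function, a conservative solute supplied at concentration $u(t)$ obeys $\partial_t x=-L(x-u\one)$. We have two families of structures in mind.
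\begin{itemize}
\item A \emph{network}, as in \cite{RRDR}, has $n\ge2$ zones of volumes $V_i>0$, and exchange rates $d_{ij}=d_{ji}\ge0$ that form a connected graph. Zone $1$ is mobile, and its volume and flow rate are normalized to $1$:
\[
V_i\dot x_i=\delta_{i1}(u-x_1)+\sum_{j\ne i}d_{ij}(x_j-x_i),\qquad\mbox{that is}\qquad \dot x=Ax+Bu .
\]
One takes $m(\{i\})=V_i$ and $L=-A$. This operator is positive definite on $L^2(m)$, the matrix $A$ is Metzler, and $A\one=-B$. Hence Assumptions \ref{H} hold.
\item A \emph{grain} is a bounded connected open set $\Omega\subset\R^d$ that is regular for the Dirichlet problem (a Lipschitz boundary is enough). Here $m$ is the Lebesgue measure and $L=-\Delta$ with Dirichlet conditions, so that porosity and diffusivity are normalized to $1$. The input $u(t)$ is the concentration of the mobile water around the grain.
\end{itemize}

A \emph{chemistry} with $r$ species consists of mobilities $D_k\ge0$, a locally Lipschitz map $f:\R^r\to\R^r$ and uniform initial concentrations $x^0\in\R^r$. The value $D_k=0$ describes a mineral or an attached biomass. For $C^1$ inputs $u_k$, the concentrations satisfy
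\begin{equation}\label{chem}
\partial_t x_k=-D_kL(x_k-u_k\one)+f_k(x),\qquad x_k(0)=x_k^0\one .
\end{equation}
The output is the \emph{uptake}, the net amount of each species that has entered the structure:
\[
Q_k(t)=\int_\Omega\Big(x_k(t)-x_k^0-\int_0^t f_k(x(t'))\,dt'\Big)dm .
\]
The simplest nonlinear chemistry is the reaction $2S\to\mbox{product}$, whose rate constant we absorb in the unit of concentration:
\begin{equation}\label{second}
\partial_t x=-L(x-u\one)-x^2,\qquad x(0)=0 .
\end{equation}
The reaction $S+S'\to\mbox{product}$ gives the same equation when the reactants have equal mobilities and equal inputs. For a network one has $\dot Q=u-x_1$, so that the uptake carries the same information as the outlet concentration $x_1$.

\begin{defi}
Two structures are {\bf reactively equivalent} if their uptakes agree for every chemistry and all inputs, as long as the solutions exist. They have the same {\bf second-order response} if their uptakes for (\ref{second}) agree for every non-negative $u\in C_c^\infty(0,+\infty)$ of small enough $C^1$ norm.
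\end{defi}

We prove that these two relations are the same, and that they hold exactly when the structures coincide after the lumping described in Section \ref{sec-lump}.

Using a nonlinearity as a probe, through higher-order linearization, is an idea from inverse problems \cite{KLU18,LLLS}. The closest results that we know in this field use a sensor at a single point \cite{T21,ST22}, but they need sources that vary freely in space. Identifiability of nonlinear networks has been studied when all nodes are excited \cite{VH24}. Here input and output are both scalar functions of time, the space $\Omega$ is unknown, and the input may fail to excite many modes at first order.

Sections \ref{sec-prelim} and \ref{sec-lump} contain preliminaries. In Section \ref{sec-kernels} we expand the solution of (\ref{second}) around a well-mixed solution that varies in time. The coefficients have logarithmic singularities, whose monodromy gives the main theorem in Section \ref{sec-main}. Sections \ref{sec-networks} and \ref{sec-grains} apply it to networks and to grains of dimension at most three. Examples follow.

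\section{Notations and preliminary results}\label{sec-prelim}

Functions may be complex valued. We use the following notations.
\begin{itemize}
\item $\langle f,g\rangle=\int fg\,dm$, without conjugation. As $L$ is real, its resolvent and spectral projections are symmetric for this pairing.
\item $\Sigma$ is the spectrum of $L$. For an eigenvalue $\lambda$, the eigenspace is $E_\lambda$ and the orthogonal projection on it is $P_\lambda$.
\item $G(z)=(z+L)^{-1}$ and $h(z)=\one-zG(z)\one$.
\item The \emph{union} of two structures is $\Omega_1\sqcup\Omega_2$ with the operator $L_1\oplus L_2$. It fulfills Assumptions \ref{H}. We write $\sigma$ for the function equal to $1$ on $\Omega_1$ and to $-1$ on $\Omega_2$. Multiplication by $\sigma$ commutes with $L$.
\end{itemize}

\begin{lemma}\label{lem-res}
The set $\Sigma$ has no finite accumulation point, and the spaces $E_\lambda$ are finite dimensional subspaces of $L^\infty$ with dense span in $L^2$. The norm of $e^{-tL}$ on $L^\infty$ decays exponentially. As an operator on $L^\infty$, $G(z)$ is meromorphic on $\C$, with simple poles at the points $-\lambda$, $\lambda\in\Sigma$, and residues $P_\lambda$.
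\end{lemma}

\begin{proof}
As $m$ is finite, an operator that is bounded from $L^2$ to $L^\infty$ is Hilbert-Schmidt on $L^2$. Applied to $e^{-L}$, this gives the first claim. The second follows from $e^{-tL}=e^{-L}e^{-(t-1)L}$. For the third, write
\[
G(z)=\int_0^1e^{-zt}e^{-tL}dt+e^{-z}e^{-L}G(z).
\]
The first term is entire on $L^\infty$ by ii. The second is meromorphic from $L^2$ to $L^\infty$ by iii.
\end{proof}

In particular $h$ has the residue $\lambda P_\lambda\one$ at $-\lambda$.

We shall need inputs that have been acting since $t=-\infty$. Let $\cU$ be the space of real $C^1$ functions on $(-\infty,0]$ that are bounded together with their derivative. Let $\cX$ be the Banach algebra of bounded maps from $(-\infty,0]$ to $L^\infty$ that are continuous in $L^2$. By Lemma \ref{lem-res}, the operator
\[
(\cG g)(t)=\int_0^{\infty}e^{-t'L}g(t-t')\,dt'
\]
is bounded on $\cX$. Differential equations in $\cX$ are understood after pairing with each eigenfunction.

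\begin{lemma}\label{lem-series}
Let $\kappa(t)$ be bounded and continuous. For $u$ small in $\cU$, the equation $\partial_tx+L(x-u\one)=\kappa x^2$ has a unique small solution in $\cX$. It is the sum of the convergent series with terms
\[
x^{(1)}=u\one-\cG(\dot u\one),\qquad x^{(n)}=\cG\Big(\kappa\sum_{0<k<n}x^{(k)}x^{(n-k)}\Big).
\]
\end{lemma}

\begin{proof}
A scalar equation $\dot\xi+\lambda\xi=g$, with $\lambda>0$ and $g$ bounded and continuous, has exactly one bounded solution on $(-\infty,0]$. The equation is therefore equivalent to $x=x^{(1)}+\cG(\kappa x^2)$, whose right side is a contraction of a small ball. The series is dominated by that of the small root of $\xi=\|x^{(1)}\|+\|\cG\|\,\|\kappa\|_\infty\xi^2$.
\end{proof}

For $\kappa=-1$, we call \emph{flux} the distribution $\Phi=\frac{d}{dt}\int x\,dm+\int x^2dm$ on $(-\infty,0)$.

\begin{lemma}\label{lem-past}
Two structures with the same second-order response have the same flux for every small $u\in\cU$, whatever its sign.
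\end{lemma}

\begin{proof}
Tested against a fixed function of time, the difference of the fluxes is a series $\sum_nb_n(u,\dots,u)$, where $b_n$ is a symmetric $n$-linear form. By time invariance, it vanishes when $u$ is the restriction of a small non-negative function of $C_c^\infty(\R)$. Scaling and polarization show that each $b_n$ vanishes on the cone of non-negative functions, hence on its span $C_c^\infty(\R)$.

Any $u\in\cU$ is a limit of such functions, with bounded pointwise convergence of the functions and of their derivatives. Products and the operator $\cG$ preserve the convergence in $L^2$, at each time, of sequences that are bounded in $\cX$. Hence $b_n(u,\dots,u)=0$.
\end{proof}

\section{About lumping and reduced structures}\label{sec-lump}

Some parts of a structure may keep equal concentrations whatever is injected. The next definition merges them. It is the analogue of the lumping of Markov chains \cite{KS60}, and this section adapts to $L^{-1}$ the description of tree densities of graphons by Greb\'ik and Rocha \cite{GR}.

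\begin{defi}
Let $\cT$ be the countable set of expressions obtained from the symbol $\one$ by taking products and applying $L^{-1}$ finitely many times. In a given structure, each $F\in\cT$ defines a bounded real function, called a {\bf tree function}. The numbers $\int F\,dm$ are the {\bf tree moments}. We denote by $\cA$ the span of the tree functions, by $\cB$ the sigma-algebra that they generate, and we set $\cH=L^2(\Omega,\cB,m)$.
\end{defi}

The first tree function after $\one$ is the mean exit time $\tau=L^{-1}\one$. As $\cA$ is a unital algebra spanned by bounded real functions, its closure in $L^2$ is $\cH$. So $\cH$ is invariant under the bounded self-adjoint operator $L^{-1}$, and it reduces $L$.

\begin{defi}
The {\bf reduced structure} is $(\Omega,\cB,m)$ with the restriction of $L$ to $\cH$. Two reduced structures are {\bf isomorphic} if there is a unitary map $U:\cH_1\to\cH_2$ with $UL_1^{-1}=L_2^{-1}U$ that restricts to an algebra isomorphism from $L^\infty(\cB_1)$ onto $L^\infty(\cB_2)$.
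\end{defi}

\begin{prop}\label{prop-easy}
Structures with the same tree moments have isomorphic reduced structures. Structures with isomorphic reduced structures are reactively equivalent.
\end{prop}

\begin{proof}
Let $\Pi_i:\Omega_i\to\R^{\cT}$ be the map whose coordinates are the tree functions. The mixed moments of the image of $m_i$ by $\Pi_i$ are tree moments, and each coordinate is bounded. If the tree moments agree, the two image measures are thus equal. Then $U(g\circ\Pi_1)=g\circ\Pi_2$ defines a unitary multiplicative map. It sends each tree function to the one with the same expression, so it intertwines $L_1^{-1}$ and $L_2^{-1}$ on a dense subspace, hence everywhere.

Now let $U$ be any isomorphism. It fixes $\one$, so it preserves integrals. It preserves the spectra of bounded functions, hence their reality and their $L^\infty$ norms. By polynomial approximation, it commutes with composition by continuous maps. The system (\ref{chem}) stands for the integral equations
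\[
x_k(t)=u_k(t)\one+(x_k^0-u_k(0))e^{-tD_kL}\one+\int_0^te^{-(t-t')D_kL}\big(f_k(x(t'))-\dot u_k(t')\one\big)dt' .
\]
By Picard iteration, their unique maximal solution in $L^\infty$ stays in $L^\infty(\cB)$. The map $U$ carries the solution for the first structure to the solution for the second, and the uptakes are equal.
\end{proof}

\section{The expansion around a well-mixed solution}\label{sec-kernels}

Let $I$ be a finite set with $|I|\ge2$. For $s\in\C^I$ and $J\subset I$, we write $s_J=\sum_{i\in J}s_i$. A \emph{binary tree} on $I$ is obtained by splitting $I$ into two non-empty parts, its children, and then splitting each part until only singletons remain. The sets met in this process, including $I$, are the \emph{clusters} of the tree.

Given a tree, attach a variable $\theta_J$ to each of the $|I|-1$ clusters that are not singletons. Let $\omega_J$ be the sum of the $\theta_M$ over such clusters $M\subset J$. Define recursively
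\begin{equation}\label{rec}
y_{\{i\}}=h(s_i),\qquad n_J=2\theta_J\,y_{J'}y_{J''},\qquad y_J=G(s_J+\omega_J)\,n_J ,
\end{equation}
where $J'$, $J''$ are the children of $J$. We integrate $n_I$ over the simplex $\omega_I=\omega$ and sum over the trees:
\begin{equation}\label{defN}
N_I(\omega,s)=\sum_{\rm trees}\omega^{|I|-2}\int_{\vartheta\ge0,\ \sum\vartheta_J=1}n_I\big|_{\theta=\omega\vartheta}\;d\vartheta .
\end{equation}
Here $d\vartheta$ is the Lebesgue measure in all coordinates but one. For instance $N_{\{1,2\}}=2\omega\,h(s_1)h(s_2)$.

Let $W_I$ be the open set of $(\omega,s)\in\C\times\C^I$ such that no $s_i$ lies in $-\Sigma$, and no segment $[s_J,s_J+\omega]$ with $2\le|J|<|I|$ meets $-\Sigma$. By Lemma \ref{lem-res}, $N_I$ is holomorphic on $W_I$ with values in $L^\infty$. The set $W_I$ is connected. Indeed, one can shrink $\omega$ to $0$ within $W_I$, and the slice $\omega=0$ is the complement of a locally finite union of complex hyperplanes.

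\begin{lemma}\label{lem-kernel}
In the union of two structures with the same second-order response, one has
\begin{equation}\label{kernel}
\langle\sigma h(s_I+\omega),N_I(\omega,s)\rangle=0
\end{equation}
for every $I$ and every $(\omega,s)\in W_I$ such that $s_I+\omega\notin-\Sigma$.
\end{lemma}

\begin{proof}
For $T$ large, the function $c(t)=1/(t-T)$ is small in $\cU$. It satisfies
\begin{equation}\label{batch}
\dot c=-c^2,\qquad c(t)^2=\int_0^\infty\theta\,e^{\theta(t-T)}d\theta .
\end{equation}
Take $s_i>0$ and $v(t)=\sum_{i\in I}\varepsilon_ie^{s_it}$ with small real $\varepsilon_i$. In either structure, let $w$ be the small solution of
\[
\partial_tw+L(w-v\one)=c^2w^2 .
\]
The function $x=c\one-c^2w$ satisfies $\partial_tx+x^2=-c^2(\partial_tw-c^2w^2)$. It is therefore the small solution of $\partial_tx+L(x-u\one)=-x^2$ for $u=c-c^2v$, and its flux is
\[
\Phi=-c^2\Big(\frac{d}{dt}\int w\,dm-c^2\int w^2dm\Big).
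\]
This input is negative, which Lemma \ref{lem-past} allows.

Let $w_J$ be the coefficient of $\prod_{i\in J}\varepsilon_i$ in $w$. Lemma \ref{lem-series} gives $w_{\{i\}}=e^{s_it}h(s_i)$ and $w_J=\cG(2c^2\sum w_{J'}w_{J''})$, with a sum over the unordered splittings of $J$. One has $\cG(e^{zt}g)=e^{zt}G(z)g$ for $z>0$. With (\ref{batch}), an induction then gives
\[
w_I(t)=e^{s_It}\sum_{\rm trees}\int_{\theta\ge0}e^{\omega_I(t-T)}y_I\,d\theta
=e^{s_It}\int_0^\infty e^{\omega(t-T)}G(s_I+\omega)N_I(\omega,s)\,d\omega .
\]
The integrals converge because $y_I$ grows at most polynomially in $\theta$. The corresponding coefficient of $c^2w^2$ is the last integral without the factor $G(s_I+\omega)$. Since $\int(g-zG(z)g)\,dm=\langle h(z),g\rangle$, the coefficient of $\prod_{i\in I}\varepsilon_i$ in $\Phi$ is
\[
c(t)^2e^{s_It}\int_0^\infty e^{\omega(t-T)}\langle h(s_I+\omega),N_I(\omega,s)\rangle\,d\omega .
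\]
By Lemma \ref{lem-past}, it is the same in both structures for all $t<0$. Injectivity of the Laplace transform gives (\ref{kernel}) for positive $\omega$ and $s_i$. The general case follows by analytic continuation.
\end{proof}

We now take residues. For $\nu\in\Sigma$, consider the open set of $s\in\C^I$ such that $(-\nu-s_I,s)\in W_I$. Its trace on the hyperplane $s_I=-\nu$ is the complement of a locally finite union of proper complex affine subspaces, so this trace is non-empty and connected. Let $\cO^I_\nu$ be the component of the open set that contains it.

\begin{defi}
For $s\in\cO^I_\nu$, set $R^I_\nu(s)=P_\nu N_I(-\nu-s_I,s)$. Let $\cE_\nu\subset E_\nu$ be the span of these vectors, over all $I$ and $s$, and let
\[
\cE=\{f\in L^2\ |\ P_\nu f\in\cE_\nu\mbox{ for all }\nu\in\Sigma\},\qquad
\cE_\nu^\circ=\{\ell\in E_\nu\ |\ \langle\ell,g\rangle=0\mbox{ for all }g\in\cE_\nu\}.
\]
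\end{defi}

The space $\cE$ is the closed span of the $\cE_\nu$. The pairing is non-degenerate on $E_\nu$, so a function belongs to $\cE$ if and only if it is annihilated by all the $\cE^\circ_\nu$.

\begin{lemma}\label{lem-E}
In any structure, $\one\in\cE$. In the union of two structures with the same second-order response, $\langle\sigma,f\rangle=0$ for all $f\in\cE$.
\end{lemma}

\begin{proof}
For $|I|=2$ one has $\cO^I_\nu=(\C\setminus(-\Sigma))^2$ and $R^I_\nu(0)=-2\nu P_\nu\one$, which proves the first claim. The residue of (\ref{kernel}) at $\omega=-\nu-s_I$ is $\nu\langle\sigma P_\nu\one,N_I\rangle=\nu\langle\sigma,R^I_\nu(s)\rangle$, which proves the second.
\end{proof}

\section{Equivalence for reactive transport}\label{sec-main}

It remains to show that $\cE$ contains all the tree functions. The main step is that $\cE$ is stable under products, apart possibly from resonant terms.

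\begin{prop}\label{prop-mono}
Under Assumptions \ref{H}, let $\lambda,\mu,\nu\in\Sigma$ with $\lambda+\mu\ne\nu$. Then $\langle\ell,fg\rangle=0$ for all $f\in\cE_\lambda$, $g\in\cE_\mu$ and $\ell\in\cE^\circ_\nu$.
\end{prop}

\begin{proof}
Let $J$, $K$ be disjoint sets with at least two elements each, and let $I=J\cup K$. We have to show that the holomorphic function $\langle\ell,R^J_\lambda R^K_\mu\rangle$ vanishes on the connected set $\cO^J_\lambda\times\cO^K_\mu\subset\C^I$. It is enough to do so near one point.

\medskip\noindent\emph{Choice of the frequencies.} Call \emph{ordinary} the non-empty subsets of $I$ other than $J$, $K$ and $I$. For an ordinary set $M$, the linear form $s_M$ is not a combination of $s_J$ and $s_K$. We can thus choose $s^0\in\C^I$ and $\eta>0$ such that
\[
s^0_J=-\lambda,\qquad s^0_K=-\mu,\qquad|\Im s^0_M|>10\eta\quad\mbox{for every ordinary }M .
\]
This point lies in $\cO^J_\lambda\times\cO^K_\mu$. Let $S$ be the strip $|\Im z|<\eta$, and let $S^+$, $S^-$ be its open upper and lower halves. The involution $z^*=-\nu-z$ exchanges these halves. Fix one index in $J$ and one in $K$. For $a,b\in S$, let $s=s(a,b)$ be obtained from $s^0$ by changing these two coordinates so that $s_J=a$ and $s_K=b$. Set $\omega=-\nu-a-b$.

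In all the integrals below, an ordinary cluster $M$ satisfies $|\Im(s_M-s_M^0)|<2\eta$ and $|\Im\omega_M|<4\eta$. Its factor $h(s_M)$ or $G(s_M+\omega_M)$ in (\ref{rec}) is thus evaluated away from the real axis. Only the clusters $J$ and $K$ can produce singularities.

For $(a,b)\in S^+\times S^-$, the segments $[a,a+\omega]=[a,b^*]$ and $[b,b+\omega]=[b,a^*]$ avoid the real axis, so that $(\omega,s)\in W_I$. These points $s(a,b)$ form a connected set, which meets the hyperplane $s_I=-\nu$ at $b=a^*$. They all belong to $\cO^I_\nu$, and since $\ell\in\cE^\circ_\nu$,
\begin{equation}\label{zero}
\Psi(a,b):=\langle\ell,N_I(-\nu-a-b,s(a,b))\rangle=0\qquad\mbox{on }S^+\times S^- .
\end{equation}

\medskip\noindent\emph{Sorting the trees.} Split the sum (\ref{defN}) in four, according to whether neither of $J$ and $K$, only $J$, only $K$, or both are clusters. When $J$ is a cluster, use $p=a+\omega_J$ as a variable of integration. When $K$ is a cluster, use $q=b+\omega_K$. Integrating first over the other variables, which range over a product of simplices, we get
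\begin{equation}\label{four}
\Psi(a,b)=\Psi_0(a,b)+\int_a^{b^*}\varphi_J(p)\,dp+\int_b^{a^*}\varphi_K(q)\,dq+\int_a^{b^*}\!\!\int_b^{p^*}\chi(p,q)\,dq\,dp .
\end{equation}
The integrands also depend on $(a,b)$. The functions $\Psi_0$, $\varphi_J$, $\varphi_K$ and $\chi$ are jointly holomorphic for $a,b$ in the \emph{whole} strip $S$ and $p,q\in S\setminus(-\Sigma)$. In the trees of the last class, $J$ and $K$ are the children of $I$ and $\theta_I=-\nu-p-q$. Hence
\begin{equation}\label{chi}
\chi(p,q)=2(-\nu-p-q)\,\big\langle\ell,\ \big[G(p)N_J(p-a,s|_J)\big]\,\big[G(q)N_K(q-b,s|_K)\big]\big\rangle .
\end{equation}

Fix $a_0\in S^+$ and $b_0=a_0^*\in S^-$. Integrals within $S^+$ or $S^-$ do not depend on the path, so we may cut them at $a_0$ and $b_0$. We also use Fubini's theorem on a triangle, in the form
\[
\int_{a_0}^{b^*}\!\!\int_b^{p^*}\chi\,dq\,dp=\int_b^{b_0}\!\!\int_{a_0}^{q^*}\chi\,dp\,dq .
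\]
Then (\ref{four}) becomes
\begin{equation}\label{split}
\Psi(a,b)=\Psi_0(a,b)+\int_a^{a_0}\alpha(p)\,dp+\int_b^{b_0}\beta(q)\,dq+\int_a^{a_0}\!\!\int_b^{b_0}\chi(p,q)\,dq\,dp ,
\end{equation}
where
\[
\alpha(p)=\varphi_J(p)+\varphi_K(p^*)+\int_{b_0}^{p^*}\chi(p,q)\,dq,\qquad
\beta(q)=\varphi_K(q)+\varphi_J(q^*)+\int_{a_0}^{q^*}\chi(p,q)\,dp .
\]

\medskip\noindent\emph{Monodromy.} The set $Z=(-\Sigma)\cup(-\Sigma)^*$ is closed, discrete and invariant under $z\mapsto z^*$. Let $\gamma$ be any path from $a$ to $a_0$ in $S\setminus Z$, and $\gamma'$ any path from $b$ to $b_0$ in $S\setminus Z$. The right side of (\ref{split}) makes sense along these paths, the inner integrals in $\alpha$ and $\beta$ being taken along the images of $\gamma$ and $\gamma'$ by the involution. It continues $\Psi$ analytically to the product of two copies of the universal cover of $S\setminus Z$. By (\ref{zero}), it vanishes for all $\gamma$ and $\gamma'$.

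Keep the end points fixed. Let $\gamma_1$ be $\gamma$ with a small loop around $-\lambda$ inserted, and let $\gamma_1'$ be $\gamma'$ with a small loop around $-\mu$ inserted. Form the alternating sum of (\ref{split}) over the four pairs of paths,
\[
(\gamma_1,\gamma_1')-(\gamma_1,\gamma')-(\gamma,\gamma_1')+(\gamma,\gamma').
\]
Each of the first three terms of (\ref{split}) depends on at most one of the two paths, so it cancels. What remains is the integral of $\chi$ over the product of the two loops. By (\ref{chi}) and Lemma \ref{lem-res},
\[
0=(2\pi i)^2\;2(\lambda+\mu-\nu)\,\big\langle\ell,\ \big[P_\lambda N_J(-\lambda-a,s|_J)\big]\,\big[P_\mu N_K(-\mu-b,s|_K)\big]\big\rangle .
\]
By continuity this holds for all $a,b\in S$. For $(a,b)$ near $(-\lambda,-\mu)$, the two brackets are $R^J_\lambda(s|_J)$ and $R^K_\mu(s|_K)$. Finally, the argument applies to every point close to $s^0$ with the same values of $s_J$ and $s_K$. The resulting points $s(a,b)$ fill a neighborhood of $s^0$ in $\C^I$.
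\end{proof}

We do not need to treat the resonances $\lambda+\mu=\nu$, because the multipliers of $\cE$ already form a large enough algebra.

\begin{prop}\label{prop-alg}
Under Assumptions \ref{H}, one has $\cA\subset\cE$.
\end{prop}

\begin{proof}
The set $\cM=\{f\in L^\infty\ |\ f\cE\subset\cE\}$ is an algebra that contains $\one$. As $\one\in\cE$, one has $\cM\subset\cE$. It is thus enough to show that $\cM$ is stable under $L^{-1}$.

Take $f\in\cM$, $g\in\cE_\mu$ and $\ell\in\cE_\nu^\circ$, and set $t_\lambda=\langle\ell,(P_\lambda f)g\rangle$. Since $P_\lambda f\in\cE_\lambda$, Proposition \ref{prop-mono} gives $t_\lambda=0$ for $\lambda\ne\nu-\mu$. Since $fg\in\cE$, one also has $\sum_\lambda t_\lambda=\langle\ell,fg\rangle=0$. So all the $t_\lambda$ vanish, and
\[
\langle\ell,(L^{-1}f)g\rangle=\sum_\lambda\lambda^{-1}t_\lambda=0 .
\]
This shows $(L^{-1}f)\,\cE_\mu\subset\cE$ for every $\mu$. The function $L^{-1}f$ is bounded and $\cE$ is the closed span of the $\cE_\mu$, hence $L^{-1}f\in\cM$.
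\end{proof}

We can now give our main result.

\begin{theorem}\label{th-main}
For two structures that fulfill Assumptions \ref{H}, the following properties are equivalent.
\begin{enumerate}[label=\roman*.]
\item They have the same second-order response.
\item They have the same tree moments.
\item Their reduced structures are isomorphic.
\item They are reactively equivalent, that is, their uptakes agree for all systems (\ref{chem}).
\end{enumerate}
\end{theorem}

\begin{proof}
Assume i., and apply Lemma \ref{lem-E} and Proposition \ref{prop-alg} to the union. For every $F\in\cT$,
\[
\int_{\Omega_1}F\,dm_1-\int_{\Omega_2}F\,dm_2=\langle\sigma,F\rangle=0 ,
\]
which is ii. Proposition \ref{prop-easy} leads from ii.\ to iii.\ and from iii.\ to iv. Property i.\ is a particular case of iv.
\end{proof}

\section{Equivalence with MRMT and MINC structures}\label{sec-networks}

Call \emph{lumping} of a network a partition of its zones such that the vectors that are constant on the classes form an $A$-invariant subspace. As $B=-A\one$, the mobile zone is then a class by itself. The remaining condition is that, for distinct classes $C$ and $C'$, the number $V_i^{-1}\sum_{j\in C'}d_{ij}$ is the same for all $i\in C$. The restriction of $A$ is the matrix of the \emph{lumped network}, with volumes $\sum_{i\in C}V_i$ and rates $\sum_{i\in C,\,j\in C'}d_{ij}$.

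\begin{lemma}\label{lem-net}
A network has a coarsest lumping, and the corresponding lumped network is its reduced structure. If the pair $(A,B)$ is controllable, the network equals its reduced network.
\end{lemma}

\begin{proof}
The atoms of $\cB$ form a lumping, because $\cH$ is invariant. For any lumping, the vectors that are constant on the classes form a unital algebra stable under $L^{-1}$, which must contain $\cA=\cH$. Finally, $\cH$ contains all the vectors $A^kB$, and these span the whole space when $(A,B)$ is controllable.
\end{proof}

A network is of MRMT type if $d_{ij}=0$ whenever $i,j\ge2$. It is of MINC type if, for some numbering of the immobile zones, $d_{ij}=0$ whenever $|i-j|>1$.

\begin{theorem}\label{th-net}
\begin{enumerate}[label=\roman*.]
\item[]
\item Two networks, of any sizes, have the same second-order response if and only if their reduced networks are equal up to the numbering of the immobile zones. In particular, among controllable networks this response determines the number of zones, all the volumes and all the exchange rates.
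\item A network has the second-order response of some MRMT (resp.\ MINC) network if and only if its reduced network is of MRMT (resp.\ MINC) type.
\item A MINC network with at least two immobile zones does not have the second-order response of any MRMT network.
\end{enumerate}
\end{theorem}

\begin{proof}
An isomorphism of reduced networks maps minimal idempotents to minimal idempotents. It is thus a bijection between zones, which preserves the volumes, the matrix $A$ and the vector $B=-A\one$. So i.\ follows from Theorem \ref{th-main} and Lemma \ref{lem-net}.

Any lumping of a MRMT network is of MRMT type. A MINC network has a triangular controllability matrix with non-zero diagonal, so it equals its reduced network. With i., these two facts give ii.\ and iii.
\end{proof}

\section{Equivalence of grains}\label{sec-grains}

A grain with symmetries differs from its reduced structure. We show that the reduced structure still determines the grain when $d\le3$.

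Consider two grains $\Omega_1,\Omega_2\subset\R^d$ with the same second-order response, and let $\Omega$ be their disjoint union. By Theorem \ref{th-main}, $\sigma$ is orthogonal to $\cH$. Thus every set of $\cB$ has the same volume in $\Omega_1$ and in $\Omega_2$. The function $\tau=L^{-1}\one$ is positive and real analytic, satisfies $\Delta\tau=-1$, and tends to $0$ at the boundary. Let $\cD$ be the smallest real unital algebra of functions on $\Omega$ that contains $\tau$ and is stable under $\Delta$. Algebras of polynomials with this stability property are studied in \cite{MR20}. For $p\in\Omega$, we set $H_p=\{\nabla F(p)\ |\ F\in\cD\}$.

\begin{lemma}\label{lem-match}
For each $p\in\Omega_1$ there exist $q\in\Omega_2$ and a linear isometry $\iota$ from $H_p$ onto $H_q$ such that, for every $F\in\cD$,
\[
\iota\nabla F(p)=\nabla F(q),\qquad F(p+v)=F(q+\iota v)\quad\mbox{for all small }v\in H_p .
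\]
The same holds with the two grains exchanged.
\end{lemma}

\begin{proof}
Let $F$ be smooth and $\cB$-measurable up to null sets. Let $\zeta$ be a smooth function that vanishes near $0$ and equals $1$ on $[\varepsilon,+\infty)$. Then $\zeta(\tau)F$ lies in $C_c^\infty(\Omega)\cap\cH$, so its Laplacian lies in $\cH$. This Laplacian equals $\Delta F$ on $\{\tau>\varepsilon\}$. Letting $\varepsilon\to0$, we see that $\Delta F$ is $\cB$-measurable up to null sets. So is, therefore, every element of $\cD$.

Take finitely many functions $F\in\cD$, among them $\tau$, and take $0<\varepsilon<\tau(p)$. The set where all of them satisfy $|F-F(p)|\le\varepsilon$ is compact. It has positive volume in $\Omega_1$, so it meets $\Omega_2$. By compactness, there is $q\in\Omega_2$ with $F(q)=F(p)$ for all $F\in\cD$.

Let $F,F_0\in\cD$. Commuting $k$ times $\Delta$ with the multiplication by $F$ gives a differential operator of order at most $k$, whose part of order $k$ is $2^k\sum(\partial_{i_1}\cdots\partial_{i_k}F)\,\partial_{i_1}\cdots\partial_{i_k}$. Commuting this operator $k$ times with the multiplication by $F_0$ gives the multiplication by
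\[
2^kk!\;\nabla^kF(\nabla F_0,\dots,\nabla F_0).
\]
All these operators preserve $\cD$, so this function belongs to $\cD$ and takes the same value at $p$ and $q$. For $k=1$, this shows that $\nabla F(p)\mapsto\nabla F(q)$ is a well defined isometry $\iota$. For general $k$, it shows that the analytic functions $F(p+v)$ and $F(q+\iota v)$ of $v\in H_p$ have the same Taylor series.
\end{proof}

We recall a classical result of Somigliana and Levi-Civita (see \cite{LC37} and \cite[Ch.~3]{CR15}).

\begin{theorem}\label{th-LC}
Let $F$ be a smooth function near a point of $\R^3$ where $\nabla F\ne0$. If $|\nabla F|^2$ and $\Delta F$ are functions of $F$, then the level surfaces of $F$ near this point are pieces of parallel planes, of coaxial circular cylinders or of concentric spheres.
\end{theorem}

\begin{prop}\label{prop-local}
If $d\le3$, there exist $p\in\Omega_1$ and an isometry $g$ of $\R^d$ such that $g(p)\in\Omega_2$ and $\tau_1=\tau_2\circ g$ near $p$, where $\tau_i$ is the restriction of $\tau$ to $\Omega_i$.
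\end{prop}

\begin{proof}
In each case we choose $p$, take $q$ and $\iota$ from Lemma \ref{lem-match}, extend $\iota$ to an orthogonal map of $\R^d$, and set $g(p+v)=q+\iota v$. If $\dim H_p=d$ for some $p\in\Omega_1$, there is nothing more to prove.

Suppose that $\dim H_p=d-1$ for some $p\in\Omega_1$. Let $e$, $e'$ be unit normals to $H_p$, $H_q$. Lemma \ref{lem-match}, applied to $\tau$ and to $|\nabla\tau|^2\in\cD$, gives
\[
(\partial_e\tau_1)^2(p+v)=(\partial_{e'}\tau_2)^2(q+\iota v)\qquad\mbox{for small }v\in H_p .
\]
By analyticity, these two normal derivatives are either equal or opposite. Choose the sign of $e'$ so that they are equal, and set $\iota e=e'$. Then $\tau_1-\tau_2\circ g$ is harmonic near $p$ and has zero Cauchy data on the hyperplane $p+H_p$. It vanishes near $p$.

As $\tau$ is not constant, the only remaining case is $d=3$ with $\dim H_p\le1$ on $\Omega_1$. By Lemma \ref{lem-match}, the same bound holds on $\Omega_2$. Choose $p$ with $\nabla\tau(p)\ne0$. The gradient of $|\nabla\tau|^2$ is parallel to that of $\tau$, so Theorem \ref{th-LC} applies to $\tau$ near $p$ and near $q$. With planes or cylinders, a directional derivative of $\tau$ would vanish locally, hence on the whole grain. Then $\tau$ would be constant on a segment that reaches the boundary, which is impossible. So $\tau_1$ is radial near $p$ about a point $o_1$, and $\tau_2$ is radial near $q$ about a point $o_2$.

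Write $p-o_1=\rho\,\nabla\tau(p)/|\nabla\tau(p)|$ with $\rho\in\R$. Then $2/\rho$ is the value at $p$ of
\[
\operatorname{div}\frac{\nabla\tau}{|\nabla\tau|}=-\frac1{|\nabla\tau|}-\frac{\nabla^2\tau(\nabla\tau,\nabla\tau)}{|\nabla\tau|^3},
\]
and this function takes the same value at $q$. Hence $q-o_2=\iota(p-o_1)$, and any extension of $\iota$ gives $g(o_1)=o_2$. Near $p$, the functions $\tau_1$ and $\tau_2\circ g$ are radial about $o_1$ and agree on the radial line $p+H_p$. They are thus equal.
\end{proof}

\begin{theorem}\label{th-grain}
In dimension $d\le3$, two grains (bounded connected open sets, regular for the Dirichlet problem, with $L=-\Delta$) have the same second-order response if and only if an isometry of $\R^d$ maps one onto the other.
\end{theorem}

\begin{proof}
Isometric grains clearly have the same response. Conversely, take $p$ and $g$ from Proposition \ref{prop-local}, and let $O$ be the component of $\Omega_1\cap g^{-1}(\Omega_2)$ that contains $p$. By analyticity, $\tau_1=\tau_2\circ g$ on $O$. If a boundary point $z$ of $O$ were in $\Omega_1$, then $g(z)$ would lie on $\partial\Omega_2$ and we would get $\tau_1(z)=0$, which is false. As $\Omega_1$ is connected, $O=\Omega_1$. In the same way, $O=g^{-1}(\Omega_2)$.
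\end{proof}

\section{Examples and discussion}

\subsection{Example 1}

Consider the chain with volumes $(1,5,5)$ and rates $d_{12}=15$, $d_{23}=10$, and the star with volumes $(1,9,1)$ and rates $d_{12}=9$, $d_{13}=6$:
\[
A_{MINC}=\begin{bmatrix}-16&15&0\\3&-5&2\\0&2&-2\end{bmatrix},\qquad
A_{MRMT}=\begin{bmatrix}-16&9&6\\1&-1&0\\6&0&-6\end{bmatrix}.
\]
For a conservative solute, both have the transfer function $(z^2+7z+6)/(z^3+23z^2+73z+6)$. The vector $\tau-11\cdot\one$ equals $(0,\frac23,\frac76)$ for the chain and $(0,1,\frac16)$ for the star. Its moments $\int(\tau-11)^k\,dm$ are
\[
\begin{array}{l|ccc}
 & k=1 & k=2 & k=3\\ \hline
\mbox{MINC} & 55/6 & 325/36 & 2035/216\\
\mbox{MRMT} & 55/6 & 325/36 & 1945/216
\end{array}
\]
The first two agree, in line with the conservation of variance shown in \cite{BD17}. The third does not, so some small non-negative input of (\ref{second}) separates the two networks.

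\subsection{Example 2}

Attach the four immobile zones of Example 1 to a single mobile zone. The transfer function still has order three, so this network is not controllable. But $\tau$ equals $21\cdot\one+(0,\frac23,\frac76,1,\frac16)$, which takes five distinct values. The network is therefore reduced, and the reactive tracer sees its five zones.

The non-controllable network of \cite[Example 1]{RRDR} behaves in the opposite way. It satisfies $d_{1i}=V_i$ for every immobile zone, so it lumps to two zones. No chemistry of the form (\ref{chem}) detects the exchanges between its immobile zones. For reactive transport, the absence of a non-trivial lumping thus plays the role that controllability plays for conservative transport.

\section{Conclusion}

For diffusive structures with uniform kinetics, reactive equivalence amounts to equality after lumping, and a single second-order reaction tests it. A conservative tracer sees $2(n-1)$ parameters of a controllable network with $n$ zones, which is just what a star or a chain can carry. The reactive tracer sees all its $(n-1)(n+2)/2$ parameters. No family of simpler graphs can therefore serve as an exact canonical form for reactive transport. In return, a model that reproduces the second-order response exactly is also exact for every other uniform chemistry, including those that involve minerals or attached microbes.

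These are uniqueness results. We give no stability estimate, and we expect that noisy data will give access to few tree moments. The proof uses the explicit solution $1/(t-T)$ of the second-order rate law, and we do not know whether every nonlinear rate law, such as that of Monod, is as informative. Grains of dimension $d\ge4$ are classified by Theorem \ref{th-main}, but we make no claim about their shapes.

\end{document}
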